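# An Asymptotic Approximation Scheme for Guillotine Bin Packing in Three and More Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the packing of boxes into the fewest identical bins when the boxes in each bin must be separable by face-to-face (guillotine) cuts. For every fixed dimension $d$ and every fixed $\varepsilon>0$, a polynomial-time algorithm is given which uses at most $(1+\varepsilon)Z+d$ bins, where $Z$ is the guillotine optimum. The bins are not enlarged, and neither the item sizes nor the number of cutting stages is restricted. Unless P = NP, no additive constant smaller than $d$ works for all $\varepsilon$. To our knowledge, a scheme was previously known only for $d\le2$, and the best asymptotic ratio for $d=3$ was about $2.86$. The same structure theorem yields an asymptotic scheme for guillotine packing into a container of minimum height, and an algorithm which fills a given number of bins to within $\varepsilon$ of the best guillotine filling rate.

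## 1 Introduction

An instance consists of $n$ boxes, called *items*, and a supply of identical box-shaped *bins* in $d$-dimensional space. The case of main interest is $d=3$, but the proofs use induction on the dimension, so $d$ will be any fixed positive integer. After scaling the axes, the bin is $[0,1]^d$ and item $j\in J=\{1,\dots,n\}$ has rational sides $s_{j1},\dots,s_{jd}\in(0,1]$. Items are placed by translation unless otherwise stated.

A packing of a box $Q$ is a *guillotine packing* if it holds at most one item, or if a hyperplane orthogonal to an axis divides $Q$, without entering any item, into two boxes whose packings are guillotine. The *Guillotine Bin Packing Problem* (GBPP) asks for guillotine packings of the fewest bins which together hold all the items. It models the cutting of blocks from stock material, and goes back to Gilmore and Gomory [10]. Exact methods are discussed by Amossen and Pisinger [1].

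Martello, Pisinger and Vigo [17] studied three-dimensional bin packing without the guillotine constraint. They proved that the total volume gives a lower bound with asymptotic worst-case ratio $\frac18$, and they developed heuristics and an enumerative algorithm (see [8] for the class of packings it enumerates). Their heuristics did worst on instances obtained by recursively cutting up three bins, using guillotine cuts and one five-item pattern: on the largest of these, about twice the optimal number of bins was used. This suggests asking how well the pieces produced by guillotine cuts can be put back together in polynomial time. We answer the question for the guillotine versions of the three loading problems distinguished in [17].

- *Bin Packing.* Without the guillotine constraint there is no asymptotic approximation scheme unless P = NP, even for $d=2$ (Bansal, Correa, Kenyon and Sviridenko [3]). For $d=2$, Caprara, Lodi and Monaci [6] gave a scheme for two-stage packings, and Bansal, Lodi and Sviridenko [4] gave one for GBPP. The latter is the closest earlier result. For $d\ge3$ the best asymptotic ratio we know of for GBPP is $(1.691\ldots)^{d-1}$, due to Caprara [5], which is about $2.86$ for $d=3$. For the unconstrained three-dimensional problem, Kar, Khan and Rau [13] obtain about $2.54$. We show that $(1+\varepsilon)Z+d$ bins can be achieved for GBPP, where $Z$ is its optimal value.

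- *Container Loading.* There is one bin, whose last side (its height) is to be minimized. Without the guillotine constraint, asymptotic schemes are known for $d=2$ (Kenyon and Rémila [14], Jansen and Solis-Oba [12]), and asymptotic ratio $\frac32+\varepsilon$ is known for $d=3$ (Jansen and Prädel [11]). We obtain height $(1+\varepsilon)H^*+(d-1)h$, where $H^*$ is the guillotine optimum and $h$ is the largest item height.

- *Knapsack Loading.* The volume packed into $m$ bins is to be maximized. For $d=2$ and $m=1$, a scheme without the guillotine constraint was given by Bansal et al. [2]. Khan, Maiti, Sharma and Wiese [15] gave a pseudo-polynomial scheme with the constraint and with arbitrary profits. For every fixed $d$ we pack a volume within $\varepsilon m$ of the guillotine optimum. This is an approximation scheme in the usual sense when the total item volume is at least that of the bins.

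In three dimensions a thin piece of a bin may contain many layers, each of them a tight two-dimensional packing, with items whose thicknesses differ by any number of orders of magnitude. We handle such a piece by replacing it with the weighted family of its cross-sections, and prove a statement about weighted families which is strong enough for an induction on the dimension.

Several ingredients come from earlier work. The idea that boundedly many cutting stages are nearly optimal is from [4], and linear grouping is due to Fernandez de la Vega and Lueker [9]. Fractional slicing of items is used in [14]. Removing items of intermediate size, and assigning thin items to a few rectangular regions, are standard in two dimensions (see, e.g., [2, 3]).

Section 2 gives two volume conditions for guillotine packing. The structure theorem is proved in Section 3, and is turned into an algorithm for filling $m$ bins in Section 4. In Section 5 we derive the schemes for bin packing and container loading, together with a lower bound for GBPP whose asymptotic worst-case ratio is arbitrarily close to one. We also show that the additive terms cannot be reduced unless P = NP.

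We write $v_j$ for the volume of item $j$, $V=\sum_jv_j$, and $N$ for the length of the input. The side of a box $Q$ in direction $i$ is $Q_i$. A guillotine packing is represented by a binary *cutting tree* whose nodes are boxes. By adding trimming cuts, we can assume that every leaf is empty or coincides with an item. Shrinking items or enlarging the outer box preserves the guillotine property. Accuracy parameters such as $\varepsilon$ are reciprocals of positive integers.

## 2 Packing by volume

Both lemmas of this section use the layer method of Coffman, Garey, Johnson and Tarjan [7] and Li and Cheng [16]. We give proofs because we need guillotine cuts and an exact additive term.

To *split a list with limit $\lambda$* is to scan it, starting a new group whenever the next element would take the total of the current group above $\lambda$. Suppose that boxes of total volume $U$ and height at most $h$ are sorted by nonincreasing height and divided into consecutive groups. Suppose also that in each group but the last the bases have total volume at least $\beta$. If each group forms a layer as high as its first box, then

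$$\text{total height}\ \le\ h+U/\beta, \tag{1}$$

because the height of a layer other than the first is at most the volume of the preceding group divided by $\beta$.

**Lemma 1** *Let $k\ge1$. Any set of $k$-dimensional boxes with all sides at most $\sigma$ and total volume at most $1-2^k\sigma$ has a guillotine packing into $[0,1]^k$, which can be found in polynomial time.*

**Proof** The case $k=1$ is clear. Let $k\ge2$, and assume that the set is nonempty, so that $2^k\sigma<1$. Sort the boxes by nonincreasing last side, and split the list of base volumes with limit $1-2^{k-1}\sigma$. By induction each group forms a guillotine layer. A base has volume at most $\sigma$, so (1) applies with $\beta=1-2^{k-1}\sigma-\sigma$. Since

$$(1-\sigma)\beta\ \ge\ 1-(2^{k-1}+2)\sigma\ \ge\ 1-2^k\sigma,$$

the total height is at most $\sigma+(1-2^k\sigma)/\beta\le1$. $\square$

For $k\ge1$ put $\tau_k=2^{-2k-1}$ and $\kappa_k=\tau_k^k/2$.

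**Lemma 2** *Consider boxes of total volume $U$, with bases fitting into $[0,1]^k$ and heights at most $h$. In polynomial time they can be arranged in guillotine layers with base $[0,1]^k$ and total height at most $kh+U/\kappa_k$. In particular, $d$-dimensional items of total volume $U$ can be guillotine packed into at most $d+U/\kappa_d$ bins.*

**Proof** Write $\tau=\tau_k$ and $\kappa=\kappa_k$. We first show that a set of bases has a guillotine packing into $[0,1]^k$ if its total volume is at most $\tau^k$ and all its members have side at most $\tau$ in one common direction $i$.

Classify the bases by the set $S\ni i$ of directions in which their side is at most $\tau$. Give each class its own slab, of thickness $2^{-k}$ in direction $i$. Project the class onto the directions of $S$, and stretch direction $i$ by the factor $2^k$. All sides are now at most $\sigma=2^k\tau$, and the total $|S|$-dimensional volume is at most

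$$2^k\tau^k/\tau^{k-|S|}\ \le\ 2^k\tau\ \le\ \tfrac12\ =\ 1-2^k\sigma .$$

Lemma 1 packs the projections. Extending its cuts along the other directions packs the class into its slab.

Now give a separate layer to every box whose base has volume greater than $\kappa$. The height of this layer is at most the volume of the box divided by $\kappa$. Every other base has a side at most $\tau$, so the remaining boxes can be divided into $k$ families, each with a common such direction. Sort each family by nonincreasing height and split its base volumes with limit $2\kappa=\tau^k$. Each group forms a layer, and (1) holds for the family with $\beta=\kappa$. Summing proves the first statement.

For the second, take $k=d$, give every item height one in an additional direction, and use each layer as a bin. $\square$

## 3 The structure of guillotine packings

Throughout this section $\delta\in(0,1)$ is fixed. A side of an item is *long* if it exceeds $\delta$, and *short* otherwise. Let

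$$\Lambda_j=\{i: s_{ji}>\delta\},\qquad a_j=\prod_{i\in\Lambda_j}s_{ji}.$$

Thus $v_j/a_j$ is the product of the short sides of $j$. We show that, if items may be sliced across their short sides, every guillotine packing can be replaced by one with a bounded description, at a small loss of volume. The slicing is undone in Section 4.

### 3.1 Mixtures and plans

For $D\subseteq\{1,\dots,d\}$, a *$D$-box* is a box in $\mathbb R^D$ with sides in $(0,1]$. Its volume is the product of its sides. For $D=\emptyset$ it is a point, of volume one, and a packing of it holds at most one object. For $i\in D$, the face of $Q$ obtained by omitting direction $i$ is denoted by $Q^{-i}$.

A *piece* of item $j$ in $\mathbb R^D$ is a box with sides $s_{ji}$, $i\in D$. It is defined only when $\Lambda_j\subseteq D$. A *pattern* for a $D$-box $Q$ is a guillotine packing of pieces into $Q$. Its *yield* is the vector $y\in\mathbb R^J_+$ in which $y_j$ is the total volume of the pieces of $j$. A *mixture* is a finite family of patterns for the same box, with nonnegative weights. Its *mass* is the sum of the weights, and its yield is the weighted sum of the yields.

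Consider a pattern for a box $Q$ with $Q_i\le\delta$. All its pieces are short in direction $i$. For all but finitely many $z\in[0,Q_i]$, the cross-section at coordinate $z$ in direction $i$ is a pattern for $Q^{-i}$. Indeed, at a cut orthogonal to direction $i$ we keep only the child which meets the cross-section, and every other cut remains a cut. Give each of the finitely many cross-sections a weight equal to the length of the range of $z$ in which it occurs. The result is a mixture for $Q^{-i}$, of mass $Q_i$, with the same yield as the pattern. We call this operation *slicing*.

We next define the objects that will replace mixtures. A *cell* is a $D$-box $K$ together with a set $\Lambda_K\subseteq D$. It *accepts* item $j$ if $\Lambda_j=\Lambda_K$ and $s_{ji}\le K_i$ for all $i\in\Lambda_K$. Its *capacity* is

$$c_K=\prod_{i\in D\setminus\Lambda_K}K_i\ \le 1.$$

A *layout* for $Q$ is a guillotine packing of cells into $Q$. A *plan* for $Q$ is a finite family of layouts for $Q$ with nonnegative weights. Its *mass* is the sum of the weights. Its *size* is the total number of cells in its layouts, regardless of weights. We write $w_K$ for the weight of the layout containing cell $K$.

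A plan *carries* $y\in\mathbb R^J_+$ if there are numbers $y_{jK}\ge0$, equal to zero unless $K$ accepts $j$, such that

$$\sum_Ky_{jK}=y_j\quad\text{for all } j,\qquad \sum_j\frac{y_{jK}}{a_j}\le w_Kc_K\quad\text{for all }K. \tag{2}$$

It carries $y$ *with loss $\ell$* if it carries some $y'\le y$ with $\sum_j(y_j-y'_j)\le\ell$.

We will use two simple facts.

**Property 1** *Decreasing a right-hand side $w_Kc_K$ in (2) by $t$ increases the loss by at most $t$.*

**Proof** Decrease the values $y_{jK}$ until the constraint holds again, and recall that $a_j\le1$. $\square$

**Property 2** *Suppose that a layout for $Q^{-i}$ is extruded to thickness $t$, that is, the box and all its cells receive side $t$ in direction $i$, while the sets $\Lambda_K$ are unchanged. The result is a layout whose cells accept the same items and have $t$ times their former capacity.*

**Proof** Immediate from the definitions. $\square$

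### 3.2 Bounding the depth

A *skeleton* for a $D$-box $Q$ is a binary tree of guillotine cuts of $Q$ in which each leaf $R$ is of one of three kinds:

- it is empty;
- it holds a single piece, of an item $j$ with $\Lambda_j=D$;
- it is a *stack* in some direction $i\in D$, which means that it is equipped with a mixture for $R^{-i}$ of mass at most $R_i$.

The yield of a skeleton is the sum of the yields of its single pieces and of its mixtures. The entries of this vector sum to at most the volume of $Q$, hence to at most one.

A skeleton for $Q$ can be *enlarged* to a skeleton for any larger box, with the same depth and yield. At each cut, we give the extra length in the direction of the cut to one child, and pass the extra lengths in the other directions to both. Every leaf can only grow, so its contents remain valid.

**Lemma 3** *For every $\varepsilon$ there is a number $M(\varepsilon)$, depending also on $d$ and $\delta$, with the following property. For any pattern with yield $y$ for a $D$-box $Q$, $D\ne\emptyset$, there is a skeleton for $Q$ of depth at most $M(\varepsilon)$ whose yield $y'$ satisfies $y'\le y$ and $\sum_j(y_j-y'_j)\le\varepsilon$.*

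**Proof** Take a cutting tree of the pattern in which each nonempty leaf coincides with a piece. Call a node *wide* if all its sides exceed $\delta$, and *narrow* otherwise. If the root is narrow, slicing turns it into a single stack, and we are done. So let the root be wide. A narrow child of a wide node has side at most $\delta$ in the direction of the cut, and can be sliced in that direction.

The wide nodes form a subtree containing the root. Those with no wide child have disjoint interiors and volume greater than $\delta^d$, so there are fewer than $\delta^{-d}$ of them. Those with two wide children are fewer still. Hence the subtree splits into fewer than $2\delta^{-d}$ paths $Q^0,Q^1,\dots,Q^r$, with $r\ge0$, where $Q^{t+1}$ is the only wide child of $Q^t$ and $Q^r$ has zero or two wide children.

We process the paths from the bottom up. A skeleton for the last node $Q^r$ is available in each of the possible cases:

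- If $Q^r$ is a leaf, it is empty or it is a piece whose sides are all long.
- If it has two narrow children, we keep its cut and make both children stacks.
- If it has two wide children, we keep its cut and use the skeletons already built for them.

It remains to replace the $r$ cuts along the path by a bounded number of cuts. Put $\eta=\varepsilon\delta^d/(2d)$. For $0\le t<r$, call the narrow child of $Q^t$ *slab $t$*. Fix a direction $i$, and lay the thicknesses of the slabs cut off in this direction end to end, as half-open intervals, in order of increasing index. They fill $[0,T_i)$, where $T_i=Q^0_i-Q^r_i$. The nonempty sets

$$[(q-1)\eta,\ q\eta)\cap[0,T_i),\qquad q=1,2,\dots,$$

are the *portions* of direction $i$. Slicing associates with each portion a weighted family of cross-sections, of total weight equal to its length. The *date* of a portion is the index of the slab containing its left endpoint. A portion of date $t$ meets only slabs of index at least $t$, so all its cross-sections fit into $(Q^t)^{-i}$. Portions of different directions have different dates.

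Discard the first portion of every direction. Starting from $Q^0$, consider all the other portions by nondecreasing date, breaking ties by increasing $q$. For each of them, cut off from the current box a slab in the direction of the portion, with thickness equal to its length. In direction $i$ we remove at most $T_i$ altogether. Thus all the cuts are possible and the final box is at least as large as $Q^r$. We give it the enlarged skeleton of $Q^r$.

We claim that the slab cut off for a portion of direction $i$ and date $t$ has a face at least as large as $(Q^t)^{-i}$. Let $l\ne i$. If nothing has yet been removed in direction $l$, the current side is $Q^0_l\ge Q^t_l$. Otherwise we have removed portions $2,\dots,q$ of direction $l$, for some $q$, of total length at most $(q-1)\eta$. Portion $q$ has date less than $t$, so the point $(q-1)\eta$ belongs to a slab of index less than $t$. Hence

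$$(q-1)\eta\ \le\ Q^0_l-Q^t_l ,$$

and the current side in direction $l$ is again at least $Q^t_l$. This proves the claim. The new slab can therefore be made a stack holding the cross-sections of its portion.

Each path contributes at most $d/\eta+1$ cuts and loses at most $d\eta$ of yield. The total loss is at most $2\delta^{-d}d\eta=\varepsilon$, and we may take $M(\varepsilon)=\lceil2\delta^{-d}(d/\eta+1)\rceil$. $\square$

### 3.3 Bounding the number of cells

The cut positions of different skeletons are still unrelated. We now align them, from the root downwards. The guillotine constraint is essential here: the two sides of a cut do not interact, so they can be separated and given new partners.

**Lemma 4** *For every $k\in\{0,\dots,d\}$ and every $\varepsilon$ there is a positive integer $C_k(\varepsilon)$, depending also on $d$ and $\delta$, with the following property. For any mixture of mass $w$ for a $D$-box $Q$ with $|D|=k$, there is a plan for $Q$, of mass at most $w$ and size at most $C_k(\varepsilon)$, which carries the yield of the mixture with loss $\varepsilon w$.*

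**Proof** We use induction on $k$. If $k=0$, all the items involved have $\Lambda_j=\emptyset$ and $a_j=1$, and the total yield is at most $w$. A single cell, in a layout of weight $w$, suffices.

Let $k\ge1$. By Lemma 3 we can replace every pattern by a skeleton of depth at most $M(\varepsilon/2)$, at a total loss of $\varepsilon w/2$. It is therefore enough to prove the assertion for weighted families of skeletons for $Q$ of depth at most $p$, for every $p$ and every $\varepsilon$, with some size bound $C_{k,p}(\varepsilon)$. We can then put $C_k(\varepsilon)=C_{k,M(\varepsilon/2)}(\varepsilon/2)$.

We do so by a second induction, on $p$. Mass, size and loss are additive under unions of plans. We may therefore divide the family into at most $2k+1$ parts according to the nature of the root, and treat each part separately. Let $w>0$ now denote the mass of the part.

*Case 1: each root is a leaf which is empty or holds a single piece.* Use one layout of weight $w$, consisting of the cell $K=Q$ with $\Lambda_K=D$. A piece of item $j$ has volume $a_j$ in this case, so $\sum_jy_j/a_j\le w$. Nothing is lost.

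*Case 2: each root is a stack in direction $i$.* Multiply the weights within each stack by the weight of its skeleton, and pool the results. This gives a mixture for $Q^{-i}$ of mass at most $wQ_i$. By induction on $k$, its yield is carried with loss $\varepsilon w$ by a plan for $Q^{-i}$ of mass at most $wQ_i$ and size at most $C_{k-1}(\varepsilon)$. Extrude every layout to thickness $Q_i$ and divide its weight by $Q_i$. We obtain a plan for $Q$ of mass at most $w$, and by Property 2 the products $w_Kc_K$ are unchanged.

These two cases settle $p=0$.

*Case 3: each root is cut in direction $i$.* A cut at position $z\in(0,Q_i)$ produces a *lower part*, of side $z$, and an *upper part*, of side $Q_i-z$. Both are skeletons of depth at most $p-1$. Sort the skeletons by nondecreasing $z$, and divide them into $g=4/\varepsilon$ consecutive groups of mass $w/g$ each. The weight of a skeleton may be shared among groups. Let $z_t$ be the largest cut position in group $t$.

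Discard the upper parts of group $1$ and the lower parts of group $g$. This loses at most $2w/g=\varepsilon w/2$. For $t=1,\dots,g-1$, enlarge the lower parts of group $t$ to side $z_t$, and enlarge the upper parts of group $t+1$ to side $Q_i-z_t$. The sorting ensures that both are indeed enlargements.

We now have $2(g-1)$ families. Each has mass $w/g$ and consists of skeletons for a single box. Apply the induction on $p$ to each of them, with accuracy $\varepsilon/4$. The resulting plans have size at most $C'=C_{k,p-1}(\varepsilon/4)$, and their total loss is at most $\varepsilon w/2$.

For each $t$, the two boxes of sides $z_t$ and $Q_i-z_t$ together form $Q$, and we join their plans as follows. Delete empty layouts, and then add one empty layout to each plan so that its mass is exactly $w/g$. For every layout of the first plan, of weight $\alpha$, and every layout of the second, of weight $\beta$, place the two side by side and give the result weight $\alpha\beta g/w$. This is a plan for $Q$ of mass $w/g$ and size at most $2C'(C'+1)$. The copies of each old cell have total weight equal to its old weight, so the new plan carries the sum of the vectors carried by the two old ones. The union over $t$ has mass at most $w$, and the overall loss is at most $\varepsilon w$.

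Adding the three cases, we may take $C_{k,p}(\varepsilon)=1+kC_{k-1}(\varepsilon)+2kgC'(C'+1)$, where the last term is omitted for $p=0$. $\square$

A plan for the bin describes actual bins only if its weights are integers. This can be arranged for every number of bins, including one.

**Theorem 1** *There is a positive integer $\Gamma=\Gamma(d,\delta,\varepsilon)$, computable for rational $\delta$, with the following property. Suppose that a set $I\subseteq J$ has a guillotine packing into $m$ bins, and let $y_j=v_j$ for $j\in I$ and $y_j=0$ otherwise. Then $y$ is carried with loss $\varepsilon m$ by a plan for the bin which has integer weights, mass at most $m$ and size at most $\Gamma$.*

**Proof** The packing is a mixture of mass $m$ with yield $y$. Put $A=C_d(\varepsilon/2)$.

If $m\ge2A/\varepsilon$, apply Lemma 4 with accuracy $\varepsilon/2$ and round all weights down to integers. By Property 1 the additional loss is at most $A\le\varepsilon m/2$.

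If $m<2A/\varepsilon$, we turn each bin into one layout of weight one. Lemma 3 gives a skeleton of depth at most $M=M(\varepsilon/2)$, hence with at most $2^M$ leaves, at a loss of $\varepsilon/2$. A leaf holding a single piece becomes a cell with $\Lambda_K=\{1,\dots,d\}$.

For a leaf $R$ which is a stack in direction $i$, apply Lemma 4 to its mixture with accuracy $\varepsilon/2^{M+1}$. This gives a plan for $R^{-i}$ of mass at most $R_i\le1$. Cut from $R$ one slab for each layout of positive weight in this plan, with thickness equal to that weight, and extrude the layout through the slab. By Property 2 the right-hand sides in (2) are preserved.

The loss per bin is at most $\varepsilon/2+2^M\varepsilon/2^{M+1}=\varepsilon$. The total number of cells is at most $(2A/\varepsilon)\,2^M\,C_{d-1}(\varepsilon/2^{M+1})$. This number exceeds $A$, and we take it as $\Gamma$. $\square$

## 4 Filling a given number of bins

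Let $F_m$ be the largest total volume of a set of items which has a guillotine packing into $m\ge1$ bins. To approximate $F_m$ we enumerate plans with discretized sides and weights. For each plan we assign items to cells by linear programming, and convert the assignment into a packing of whole items.

### 4.1 Standard plans

Given $\delta$, let $\Gamma$ be as in Theorem 1, and define

$$\rho=\frac{\varepsilon}{d\,\Gamma},\qquad \delta'=\min\left\{\frac{\delta^d}{2},\ \frac{\rho^2}{2^{d+1}}\right\}. \tag{3}$$

An item is *intermediate* if one of its sides lies in $(\delta',\delta]$.

For each direction $i$ we construct a set $G_i$ of candidate lengths. Scan the items by nondecreasing $s_{ji}$, adding up their volumes. Put $s_{ji}$ into $G_i$ whenever item $j$ makes the sum reach or pass a new positive multiple of $\rho m$. Put $1$ into $G_i$ as well. The items whose $i$-th side lies strictly between two given consecutive elements of $G_i\cup\{0\}$ then have total volume at most $\rho m$. Moreover,

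$$|G_i|\le1+\min\{n,\ V/(\rho m)\}. \tag{4}$$

A plan for the bin is *standard* if

- its mass is at most $m$ and its size is at most $\Gamma$;
- its layouts are nonempty, and their weights are positive multiples of $\lceil\rho m\rceil$;
- in every cell $K$, the side $K_i$ belongs to $G_i$ for $i\in\Lambda_K$, and is a positive multiple of $\rho$ for $i\notin\Lambda_K$.

**Proposition 1** *The vector $y$ of Theorem 1 is carried by a standard plan with loss $3\varepsilon m$.*

**Proof** Start from the plan of Theorem 1, and consider a cell $K$ and a direction $i$.

If $i\in\Lambda_K$, round $K_i$ down to an element of $G_i\cup\{0\}$. The items which cease to be accepted have their $i$-th sides strictly between two consecutive elements of this set. Since $y_{jK}\le v_j$, we lose at most $\rho m$.

If $i\notin\Lambda_K$, round $K_i$ down to a multiple of $\rho$. Then $w_Kc_K$ decreases by at most $\rho m$, and by Property 1 we again lose at most $\rho m$.

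A cell with a zero side now carries nothing, and is deleted. These steps lose at most $d\,\Gamma\rho m=\varepsilon m$ in total.

Finally, round each weight down to a multiple of $\lceil\rho m\rceil$. The weights are integers, so each decreases by at most $\lceil\rho m\rceil-1<\rho m$. By Property 1 this loses at most $\Gamma\rho m\le\varepsilon m$. Layouts which are empty or have weight zero are deleted. $\square$

Standard plans can be enumerated by choosing the cells, their division into layouts, the weights, and for each layout a binary tree whose leaves are its cells and whose inner nodes are labelled with directions. To test whether such a tree fits into the bin, we compute the smallest box for each node from the leaves upwards, adding sides in the direction of the cut and taking maxima in the other directions. The number of choices is at most $(\max_i|G_i|)^{d\Gamma}$ times a function of $d$, $\delta$ and $\varepsilon$.

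### 4.2 From a plan to a packing

Given a standard plan, introduce a variable $x_{jK}\ge0$ for every non-intermediate item $j$ and every cell $K$ which accepts it. Consider the linear program

$$\max\ \sum_{j,K}v_jx_{jK}\qquad\text{subject to}\qquad \sum_Kx_{jK}\le1\ \ \text{for all }j,\qquad \sum_j\frac{v_j}{a_j}x_{jK}\le w_Kc_K\ \ \text{for all }K. \tag{5}$$

**Proposition 2** *If (5) has optimal value $P$, then a guillotine packing of volume at least $P-\varepsilon m$ into at most $m$ bins can be found in polynomial time.*

**Proof** We use as many copies of each layout as its weight indicates, so cell $K$ is available in $w_K$ copies. (Only copies which receive an item need be generated.) Call an item *big* if all its sides are long. No cell accepts both a big item and a non-big one, so (5) separates into two independent programs.

In the program for the big items, $v_j/a_j=1$ and $w_Kc_K=w_K$ is an integer. It is a transportation problem, and has an integer optimal solution. Each big item assigned by this solution receives its own copy of a cell.

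For the other program take a basic optimal solution, after adding slack variables. If it involves $n'$ items, at most $n'+\Gamma$ variables are positive. Each item has at least one positive variable, counting the slack of its own constraint, and an item with a fractional $x_{jK}$ has at least two. Hence at most $\Gamma$ items are fractional. Each has a short side, which is at most $\delta'$ because the item is not intermediate. Removing them loses at most $\Gamma\delta'$.

Consider the items now assigned to a cell $K$, and let $S\ne\emptyset$ be the set of directions outside $\Lambda_K$. Project the cell and the items onto $S$, and scale so that the cell becomes a unit cube. The sides of the projected items are at most $\sigma=\delta'/\rho\le\rho/2^{d+1}$. Their volumes $u_j=v_j/(a_jc_K)$ satisfy

$$v_j\le u_j\le\sigma,\qquad \sum_ju_j\le w_K .$$

Split the list of the $u_j$ with limit $1-2^d\sigma$, and keep the first $w_K$ groups. By Lemma 1 the projections in each group have a guillotine packing into the cube. Since $K$ accepts the items, extending the cuts along the directions of $\Lambda_K$ packs the group into one copy of $K$.

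If any item is left over, each of the $w_K$ groups kept has total greater than $1-(2^d+1)\sigma$. The volume left over from $K$ is therefore at most $(2^d+1)\sigma w_K\le(2^d+1)\sigma m$. Altogether we lose at most

$$\Gamma\delta'+\Gamma(2^d+1)\sigma m\ \le\ 2^{d+1}\Gamma\sigma m\ \le\ \Gamma\rho m\ \le\ \varepsilon m .$$

The cells are guillotine packed in the bins and the items are guillotine packed in the cells, so the result is a guillotine packing. $\square$

### 4.3 FILL: an algorithm for filling $m$ bins

```
algorithm FILL(m, ε):
begin
  δ := 1/2;
  for t := 1 to d/ε do
    begin
      compute Γ, ρ, δ' and the sets G_1, ..., G_d;
      for each standard plan do
        solve (5) and construct the packing of Proposition 2;
      δ := δ'
    end;
  return the packing of largest volume found
end.
```

**Theorem 2** *FILL returns a guillotine packing into at most $m$ bins whose volume is at least $F_m-5\varepsilon m$. It runs in polynomial time for fixed $d$ and $\varepsilon$. If $V\le m$, its running time is at most $f(d,\varepsilon)N^c$, for a computable function $f$ and an absolute constant $c$.*

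**Proof** Fix a packing of volume $F_m\le m$. The ranges $(\delta',\delta]$ of the $d/\varepsilon$ iterations are disjoint, so an item is intermediate in at most $d$ iterations. In some iteration, therefore, the intermediate items of this packing have total volume at most $\varepsilon m$. Let $I$ consist of its other items.

By Proposition 1, some standard plan of this iteration carries the volumes of the items of $I$ with loss $3\varepsilon m$. Setting $x_{jK}=y_{jK}/v_j$ gives a feasible solution of (5) of value at least $F_m-4\varepsilon m$. Proposition 2 then gives the claimed volume.

All the values of $\delta$, $\Gamma$ and $\rho$ depend only on $d$ and $\varepsilon$. By (4), the number of standard plans is polynomial in $n$, and it is bounded by a function of $d$ and $\varepsilon$ when $V\le m$. Each plan requires a linear program with at most $n\Gamma$ variables, followed by sorting and scanning. $\square$

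**Corollary 1** *For every fixed $d$, maximizing the volume guillotine packed into $m$ bins admits a polynomial-time approximation scheme on the instances with $V\ge m$.*

**Proof** By Lemma 2 all the items fit into at most $d+V/\kappa_d$ bins. Keeping the $m$ fullest of them, or all of them if there are fewer, shows that $F_m\ge m/(d+1/\kappa_d)$. The error $5\varepsilon m$ is thus at most $5\varepsilon(d+1/\kappa_d)F_m$. $\square$

## 5 Approximation schemes and a lower bound

### 5.1 Bin packing

The following algorithm raises the continuous lower bound $L_0=\lceil V\rceil$ until FILL packs nearly all the volume.

```
algorithm PACK(ε):
begin
  ε' := ε κ_d / 5;  L := L_0;
  while FILL(L, ε') leaves more than 5 ε' L of volume unpacked do L := L + 1;
  keep the last packing returned by FILL;
  pack the remaining items into new bins as in Lemma 2
end.
```

**Theorem 3** *PACK computes an integer $L$ with $L_0\le L\le Z$, and a guillotine packing of all the items into at most*

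$$(1+\varepsilon)L+d\ \le\ (1+\varepsilon)Z+d$$

*bins. Its running time is at most $f(d,\varepsilon)N^c$, for a computable function $f$ and an absolute constant $c$.*

**Proof** We have $L_0\le Z\le n$ and $F_Z=V$. By Theorem 2 the loop stops at $L=Z$ at the latest. The remaining items have volume at most $5\varepsilon'L=\varepsilon\kappa_dL$, so Lemma 2 packs them into at most $d+\varepsilon L$ bins. FILL is called at most $n$ times, always with $V\le L$. $\square$

In particular $L\ge(Z-d)/(1+\varepsilon)$, so $L$ is a lower bound for GBPP with asymptotic worst-case ratio at least $1/(1+\varepsilon)$. For comparison, the ratio of $L_0$ is at most $\frac18$ when $d=3$, since the example in [17], made of cubes with side just above $\frac12$, applies to GBPP as well. Note also that PACK uses at most $Z+d$ bins whenever $Z<1/\varepsilon$.

**Corollary 2** *Theorems 2 and 3 remain true if each item has a prescribed nonempty set of admissible axis-parallel orientations, each of which fits into the bin. The original bin need not be a cube.*

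**Proof** After the bin is scaled to a cube, each item has at most $d!$ side vectors, all of the same volume. We apply Theorem 1 and Proposition 1 to the orientations used by an optimal packing, and change FILL in three places.

1. An item is intermediate if it is so in some orientation. The number of iterations becomes $d\cdot d!/\varepsilon$.
2. The sets $G_i$ are built from all the oriented copies of the items. This multiplies $n$ and $V$ in (4) by at most $d!$.
3. Program (5) has a variable for each item, orientation and accepting cell, with $a_j$ computed for that orientation. There is still one constraint per item.

If an item is big in one orientation, its volume exceeds $\delta^d>\delta'$, so it has no side at most $\delta'$ in any orientation. A non-intermediate item is therefore big in all its orientations or in none. Program (5) separates as before, and the proof of Proposition 2 is unchanged. In Lemma 2 we use any admissible orientations. $\square$

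### 5.2 Container loading

Let $d\ge2$, and let the orientations be fixed again. The last side of an item is now an arbitrary positive rational, called its height, and $h$ is the largest height. Let $H^*$ be the least $H$ for which the items have a guillotine packing into $[0,1]^{d-1}\times[0,H]$.

**Theorem 4** *A guillotine packing of height at most $(1+\varepsilon)H^*+(d-1)h$ can be found in time $f(d,\varepsilon)N^c$, for a computable function $f$ and an absolute constant $c$.*

**Proof** Put $H_0=\max\{h,V\}$ and $\varepsilon'=\varepsilon\kappa_{d-1}/20$. By Lemma 2,

$$H_0\le H^*\le(d+1/\kappa_{d-1})H_0 .$$

For $t=0,1,\dots$, set $H=(1+t\varepsilon/2)H_0$, divide all heights by $H$, and call FILL$(1,\varepsilon')$. The scaled items have sides at most one and total volume at most one. Stop as soon as the unpacked scaled volume is at most $5\varepsilon'$.

By Theorem 2 this happens no later than the first $H\ge H^*$. Hence the number of calls is bounded in terms of $d$ and $\varepsilon$, and the final $H$ is at most $(1+\varepsilon/2)H^*$. The remaining items have true volume at most $5\varepsilon'H$. By Lemma 2 they can be placed on top, in layers of total height at most $(d-1)h+\varepsilon H/4$. The result follows from $(1+\varepsilon/4)(1+\varepsilon/2)\le1+\varepsilon$. $\square$

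### 5.3 The additive terms

**Proposition 3** *Assume that P $\ne$ NP and that the orientations are fixed. For every $\gamma<d$ there is an $\varepsilon>0$ such that no polynomial-time algorithm for GBPP always uses at most $(1+\varepsilon)Z+\gamma$ bins. Likewise, for $d\ge2$ and every $\gamma<d-1$ there is an $\varepsilon>0$ such that no polynomial-time algorithm always achieves height $(1+\varepsilon)H^*+\gamma h$.*

**Proof** Given rationals $b_1,\dots,b_r\in(0,1]$ with sum $2$, it is NP-complete to decide whether they can be divided into two sets of sum $1$ (the Partition problem). For each direction $i$ create a family of $r$ items, with sides $b_1,\dots,b_r$ in direction $i$ and side $1$ in every other direction. Two items of different families cannot share a bin, because in every direction one of them has side $1$.

If the numbers can be divided, each family has a guillotine packing into two bins, and $Z=2d$. Otherwise every packing, guillotine or not, needs at least $3d$ bins. When $2d\varepsilon+\gamma<d$, an algorithm with the first guarantee would distinguish the two cases.

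For container loading, use the same construction in dimension $d-1$ for the bases, and give every item height one. In the first case $H^*\le2(d-1)$. In any packing of height $H$, group the items by the integer part of the height of their bottom face. There are at most $H$ groups, and the bases within a group do not overlap. In the second case, therefore, $H^*\ge3(d-1)$, and we conclude as before. $\square$

## 6 Conclusions

In every fixed dimension, guillotine bin packing and guillotine container loading admit asymptotic approximation schemes. For fixed orientations their additive terms, $d$ bins and $d-1$ times the largest item height, are the best possible unless P = NP. The contrast known in the plane, where guillotine bin packing has a scheme [4] and unconstrained bin packing has none unless P = NP [3], thus persists in all higher dimensions.

The dependence of the constants on $d$ and $\varepsilon$ is far too large for practical use, and we report no computational experiments. Reducing this dependence is one open question. A second is whether Theorem 2 extends to arbitrary profits with a relative error. A third concerns the absolute ratio. In three dimensions PACK, with $\varepsilon=\frac14$, uses at most $2Z$ bins whenever $Z\ge3$, and we do not know whether this can also be achieved in polynomial time for $Z=1$ and $Z=2$.

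## References

[1] R.R. Amossen and D. Pisinger. Multi-dimensional bin packing problems with guillotine constraints. *Computers and Operations Research*, 37:1999–2006, 2010.

[2] N. Bansal, A. Caprara, K. Jansen, L. Prädel, and M. Sviridenko. A structural lemma in 2-dimensional packing, and its implications on approximability. In *Proceedings ISAAC 2009*, 2009.

[3] N. Bansal, J.R. Correa, C. Kenyon, and M. Sviridenko. Bin packing in multiple dimensions: Inapproximability results and approximation schemes. *Mathematics of Operations Research*, 31:31–49, 2006.

[4] N. Bansal, A. Lodi, and M. Sviridenko. A tale of two dimensional bin packing. In *Proceedings FOCS 2005*, pages 657–666, 2005.

[5] A. Caprara. Packing $d$-dimensional bins in $d$ stages. *Mathematics of Operations Research*, 33:203–215, 2008.

[6] A. Caprara, A. Lodi, and M. Monaci. Fast approximation schemes for two-stage, two-dimensional bin packing. *Mathematics of Operations Research*, 30:150–172, 2005.

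[7] E.G. Coffman, Jr., M.R. Garey, D.S. Johnson, and R.E. Tarjan. Performance bounds for level-oriented two-dimensional packing algorithms. *SIAM Journal on Computing*, 9:808–826, 1980.

[8] E. den Boef, J. Korst, S. Martello, D. Pisinger, and D. Vigo. Erratum to "The three-dimensional bin packing problem": Robot-packable and orthogonal variants of packing problems. *Operations Research*, 53:735–736, 2005.

[9] W. Fernandez de la Vega and G.S. Lueker. Bin packing can be solved within $1+\varepsilon$ in linear time. *Combinatorica*, 1:349–355, 1981.

[10] P.C. Gilmore and R.E. Gomory. Multistage cutting stock problems of two and more dimensions. *Operations Research*, 13:94–120, 1965.

[11] K. Jansen and L. Prädel. A new asymptotic approximation algorithm for 3-dimensional strip packing. In *Proceedings SOFSEM 2014*, 2014.

[12] K. Jansen and R. Solis-Oba. Rectangle packing with one-dimensional resource augmentation. *Discrete Optimization*, 6:310–323, 2009.

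[13] D. Kar, A. Khan, and M. Rau. Improved approximation algorithms for three-dimensional bin packing. In *Proceedings ICALP 2025*, LIPIcs 334, article 104, 2025. arXiv:2503.08863.

[14] C. Kenyon and E. Rémila. A near-optimal solution to a two-dimensional cutting stock problem. *Mathematics of Operations Research*, 25:645–656, 2000.

[15] A. Khan, A. Maiti, A. Sharma, and A. Wiese. On guillotine separable packings for the two-dimensional geometric knapsack problem. In *Proceedings SoCG 2021*, 2021.

[16] K. Li and K.-H. Cheng. On three-dimensional packing. *SIAM Journal on Computing*, 19:847–867, 1990.

[17] S. Martello, D. Pisinger, and D. Vigo. The three-dimensional bin packing problem. *Operations Research*, 48:256–267, 2000.
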